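\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bBeta}{\boldsymbol{\beta}}
\newcommand{\bEta}{\boldsymbol{\eta}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bmspe}{\mathbf{MSPE}}
\newcommand{\bmi}{\mathbf{MI}}
\newcommand{\bvi}{\mathbf{VI}}
\DeclareMathOperator{\E}{E}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{remark}{Remark}

\title{\bf A short proof of the prediction error decomposition behind the vectorial Misspecification-Resistant Information Criterion}
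\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vectorial Misspecification-Resistant Information Criterion of [G.\,A.~D\'iaz Rubio, S.~Giannerini, G.~Goracci: \emph{A multivariate extension of the Misspecification-Resistant Information Criterion}, arXiv:2202.09225] is built on a second-order expansion of the mean squared prediction error matrix of least squares. We give a short, self-contained proof of this expansion. An exact scalar identity splits the prediction loss into three terms, which are settled by a Ces\`aro mean, one conditioning at a fixed lag, and H\"older's inequality. We make explicit a measurability convention that the original proof uses tacitly, and show with an example that the statement fails without it. For strictly stationary series, we show that the assumption involving the filtration can be dropped altogether.
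\end{abstract}

\section{Introduction}\label{sec:intro}

When all the candidate models for a time series may be wrong, two of them can have the same population fit and the same number of parameters, and still forecast with different accuracy. The difference appears in the term of order $1/n$ of the mean squared prediction error (hereafter MSPE). This term is delicate because the estimator and the value to be predicted come from the same realization. For autoregressions it was studied by \citet{FH1981}, \citet{KY1985} and \citet{ING2003}. \citet[Theorem~2.1]{HSU2019} obtained it for a possibly misspecified regression with scalar response and based on it their Misspecification-Resistant Information Criterion (MRIC). Later, \citet{HIY2023} treated autoregressions with conditionally heteroscedastic errors.

\citet{DGG2022} carried the MRIC over to a vector response with one regressor; see also \citet{DR2022}. Their main result, Theorem~1, is the expansion of the MSPE matrix from which the criterion is defined. Their proof separates the end of the sample from its past while the random denominator $\hat R$ of the estimator is still present. This calls for a lag $l_n\to\infty$ with $l_n=o(\sqrt n)$, a second denominator $\tilde R$ computed on a shortened sample, and a lemma giving rates for the three differences among $\hat R^{-1}$, $\tilde R^{-1}$ and their limit. The cross term and the quadratic term of the loss are then decomposed separately, over four propositions.

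We prove the same theorem by removing the denominator first, through the exact identity~\eqref{eq:identity}. The terms that still contain $\hat R^{-1}$ then carry a factor of order $n^{-1/2}$ and can be bounded in absolute value. What is left of the dependence problem, in both the cross term and the quadratic term, is a third moment of one and the same form. Thus $l_n$, $\tilde R$ and the lemma on inverses are not needed, and one conditioning argument replaces the two decompositions. Passing to quadratic forms also removes the matrices. This last reduction would allow us to quote the scalar theorem of \citet{HSU2019}, but that would only move the difficulty elsewhere, and we use no result from the papers above. Our step-by-step comparison is with \citet{DGG2022} only; Appendix~\ref{app} shows that the same identity also gives the formula of \citet{HSU2019}.

The individual tools are classical. Expanding an inverse sample moment in order to approximate the moments of an estimator goes back at least to \citet{NAG1959}. Discarding the latest observations is the usual device in same-realization prediction, see e.g.\ \citet{IW2003}, and conditioning at a lag that grows only after $n\to\infty$ is familiar from the theory of mixingales \citep{AND1988}. The cancellation of autocovariances in Eq.~\eqref{eq:cesaro} is the scalar form of Propositions~3 and~4 of \citet{DGG2022}.

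Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:main} states the results. Section~\ref{sec:example} gives an example on the role of the filtration. The proofs, which do not depend on the example, are in Section~\ref{sec:proofs}. Appendix~\ref{app} deals with several regressors.

\section{Notation and preliminaries}\label{sec:notation}

Let $\{x_t\}$ and $\{\by_t\}$ be zero-mean weakly stationary processes on $(\Omega,\F,\mathbb P)$, with values in $\mathbb R$ and $\mathbb R^w$ respectively, and let $R=\E[x_t^2]>0$. We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and $\norm{X}_p=(\E\norm{X}^p)^{1/p}$. Fix a horizon $h\ge1$ and consider the forecasting model
\begin{equation}\label{eq:model}
 \by_{t+h}=\bBeta_h x_t+\beps_t,\qquad \E[x_t\beps_t]=\mathbf 0 .
\end{equation}
We suppress the dependence of $\beps_t$ on $h$. The model need not be correct, so $\beps_t$ may be correlated with $\beps_s$ and $x_s$ for $s\ne t$.

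Given observations at times $1,\dots,n$, put $N=n-h$. The least squares forecast is
\[
 \hat\by_{n+h}=\hat\bBeta_n x_n,\qquad
 \hat\bBeta_n=\hat R^{-1}\frac1N\sum_{t=1}^N x_t\by_{t+h},\qquad
 \hat R=\frac1N\sum_{t=1}^N x_t^2,
\]
and its MSPE matrix is $\bmspe_h=\E[(\by_{n+h}-\hat\by_{n+h})(\by_{n+h}-\hat\by_{n+h})^\top]$.

\section{Asymptotic decomposition of the MSPE matrix}\label{sec:main}

We work under the conditions of \citet{DGG2022} and keep their labels.

\begin{assumptions}\label{ass}\leavevmode
\begin{itemize}
\item[(C1)] For some $q_1>5$,
$\displaystyle\sup_{1\le n_1<n_2}\Big\lVert (n_2-n_1+1)^{-1/2}\sum_{t=n_1}^{n_2}(x_t^2-R)\Big\rVert_{q_1}<\infty$.
\item[(C2)] $\bC_{h,s}=\E[x_tx_{t+s}\beps_t\beps_{t+s}^\top]$ does not depend on $t$, and $\bC_{h,s}=o(s^{-1})$ as $s\to\infty$.
\item[(C3)] $\sup_t\norm{x_t}_{10}<\infty$ and $\sup_t\norm{\beps_t}_6<\infty$.
\item[(C4)] $\displaystyle\sup_{1\le n_1<n_2}\Big\lVert (n_2-n_1+1)^{-1/2}\sum_{t=n_1}^{n_2}x_t\beps_t\Big\rVert_{5}<\infty$.
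\item[(C5)] $\E[\hat R^{-q}]=O(1)$ for every $q>0$.
\item[(C6)] The data are adapted to a filtration $\{\F_t\}$ (see Remark~\ref{rem:adapted}) such that, as $k\to\infty$,
\[
 \sup_t\big\lVert\E[x_t^2\mid\F_{t-k}]-R\big\rVert_3\to0,\qquad
 \sup_t\big\lVert\E[x_t\beps_t\mid\F_{t-k}]\big\rVert_3\to0 .
\]
\end{itemize}
\end{assumptions}

\begin{remark}\label{rem:adapted}
By ``adapted'' we mean only that $x_t$ is $\F_t$-measurable and $x_t\beps_t$ is $\F_{t+h}$-measurable. This holds whenever $(x_t,\by_t)$ is $\F_t$-measurable for all $t$. \citet{DGG2022} list the first requirement and use the second without stating it: to bound their Eq.~(36), they take $\sum_{t=1}^{n-l_n-h}x_t\beps_t$ out of a conditional expectation given $\F_{n-l_n}$. Section~\ref{sec:example} shows that the theorem would be false if the second requirement were omitted.
\end{remark}

The misspecification index and the variability index are the symmetric matrices
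\[
 \bmi_h=\E[\beps_n\beps_n^\top],\qquad
 \bvi_h=R^{-1}\Big\{\bC_{h,0}+\sum_{s=1}^{h-1}\big(\bC_{h,s}+\bC_{h,s}^\top\big)\Big\}.
\]
The following is Theorem~1 of \citet{DGG2022}.

\begin{theorem}\label{thm:main}
If (C1)--(C6) hold, then, as $n\to\infty$,
\begin{equation}\label{eq:main}
 N\,(\bmspe_h-\bmi_h)=\bvi_h+o(1).
\end{equation}
\end{theorem}

The filtration enters our proof at a single point. Under strict stationarity a shift in time can take its place, and then no measurability convention is involved.

\begin{theorem}\label{thm:strict}
If $\{(x_t,\by_t)\}$ is strictly stationary, then \eqref{eq:main} holds under (C1)--(C5) alone.
\end{theorem}

\section{Example: a response that is not adapted}\label{sec:example}

Take $h=1$ and any $w\ge1$. Let the $x_t$ be i.i.d.\ and symmetric, with $x_t^2$ equal to $1/2$ or $3/2$ with equal probabilities. Then $R=1$ and $\E[x_t^4]=5/4$. Let the $\bEta_t$ be i.i.d.\ standard Gaussian vectors in $\mathbb R^w$, independent of $\{x_t\}$. Denote by $\tau(t)$ the smallest element of $\{1,2,4,8,\dots\}$ strictly greater than $t$, and set
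\[
 \by_{t+1}=\beps_t=x_{\tau(t)}\bEta_t,\qquad \bBeta_1=\mathbf 0,\qquad \F_t=\sigma(x_s:s\le t).
\]
The process $\{(x_t,\by_t)\}$ is a white noise with identity covariance matrix. Moreover, $\bC_{1,0}=\bI$ and $\bC_{1,s}=\mathbf 0$ for $s\ge1$, so (C2) holds and $\bvi_1=\bI$. Conditions (C1), (C3) and (C5) hold because the $x_t^2$ are i.i.d.\ with values in $[1/2,3/2]$. Given $\{x_t\}$, the normalized sum in (C4) is centred Gaussian with covariance at most $\frac94\bI$, so (C4) holds. Finally, $x_t$ is $\F_t$-measurable and both suprema in (C6) are zero for $k\ge1$. Only the measurability of $x_t\beps_t$ is missing.

Integrating out the $\bEta_t$, and then using $\hat R\to1$ a.s.\ and bounded convergence, we get
\[
 N(\bmspe_1-\bmi_1)
 =\E\Big[\frac{x_n^2}{\hat R^{2}}\,\frac1N\sum_{t=1}^N x_t^2x_{\tau(t)}^2\Big]\bI
 =\frac1N\sum_{t=1}^N\E\big[x_t^2x_{\tau(t)}^2x_n^2\big]\,\bI+o(1).
\]
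Let $n$ be a power of two. For $t<n/2$ the indices $t,\tau(t),n$ are distinct and the last expectation is $1$. For $n/2\le t<n$ we have $\tau(t)=n$ and it is $5/4$. Along these $n$ the limit is therefore $\frac98\bI\ne\bvi_1$.

\section{Proofs}\label{sec:proofs}

Dividing $x_t$ by $\sqrt R$ preserves the assumptions and changes none of $\hat\by_{n+h}$, $\beps_t$ and $\bvi_h$, so we take $R=1$. Since the matrices in \eqref{eq:main} are symmetric, by polarization it suffices to prove the convergence of their quadratic forms. Fix $\ba\in\mathbb R^w$ and define the scalars
\begin{gather*}
 e_n=\ba^\top(\by_{n+h}-\hat\by_{n+h}),\qquad \eps_t=\ba^\top\beps_t,\qquad z_t=x_t\eps_t,\qquad v_t=x_t^2-1,\\
 U=\frac1{\sqrt N}\sum_{t=1}^N z_t,\qquad V=\frac1{\sqrt N}\sum_{t=1}^N v_t,\qquad Q=\hat R^{-1}.
\end{gather*}
With $\gamma_s=\E[z_tz_{t+s}]=\ba^\top\bC_{h,s}\ba$, the claim \eqref{eq:main} becomes
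\begin{equation}\label{eq:goal}
 N\E[e_n^2-\eps_n^2]\longrightarrow\gamma_0+2\sum_{s=1}^{h-1}\gamma_s .
\end{equation}
By (C1), (C3), (C4) and $\norm{z_t}_3\le\norm{x_t}_6\norm{\eps_t}_6$, there is a constant $K$ such that
\begin{equation}\label{eq:bounds}
 \norm{U}_5,\ \norm{V}_5,\ \norm{z_t}_3,\ \norm{v_t}_3,\ \norm{x_t^2}_3\ \le K
 \qquad\text{for all $t$ and all $N\ge2$.}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

We need one auxiliary fact.

\begin{proposition}\label{prop}
Let $A,B\in\{U,V\}$, and let $\{c_t\}$ be either $\{z_t\}$ or $\{v_t\}$. Then $\E[ABc_n]\to0$.
\end{proposition}

\begin{proof}
Fix $k\ge1$ and obtain $A',B'$ from $A,B$ by deleting the last $k$ summands. Then $A'$ and $B'$ are $\F_{n-k}$-measurable, and $\norm{A-A'}_3,\norm{B-B'}_3\le kK/\sqrt N$. By H\"older's inequality,
\begin{equation}\label{eq:perturb}
 \norm{AB-A'B'}_{3/2}\le\norm{A-A'}_3\norm{B}_3+\norm{A'}_3\norm{B-B'}_3\longrightarrow0
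\end{equation}
as $n\to\infty$. Since $\norm{c_n}_3\le K$ and $\norm{AB}_{3/2}\le K^2$, it follows that
\[
 \limsup_{n\to\infty}\big|\E[ABc_n]\big|
 =\limsup_{n\to\infty}\Big|\E\big[A'B'\E[c_n\mid\F_{n-k}]\big]\Big|
 \le K^2\sup_t\big\lVert\E[c_t\mid\F_{t-k}]\big\rVert_3 .
\]
Now let $k\to\infty$ and use (C6).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The definition of least squares gives $e_n=\eps_n-QUx_n/\sqrt N$, so
\[
 N(e_n^2-\eps_n^2)=Q^2\,U^2x_n^2-2\sqrt N\,Q\,Uz_n .
\]
From $\hat R=1+V/\sqrt N$ we have $Q-1=-QV/\sqrt N$, and hence
\[
 Q^2=1-\frac{(Q+Q^2)V}{\sqrt N},\qquad \sqrt N\,Q=\sqrt N-V+\frac{QV^2}{\sqrt N}.
\]
Substituting these expressions and using $x_n^2=1+v_n$, we obtain the exact identity
\begin{equation}\label{eq:identity}
\begin{split}
 N(e_n^2-\eps_n^2)={}&\underbrace{U^2-2\sqrt N\,Uz_n}_{(\mathrm I)}
 \;+\;\underbrace{U^2v_n+2UVz_n}_{(\mathrm{II})}\\
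 &-\frac1{\sqrt N}\underbrace{\big\{(Q+Q^2)\,U^2V\,x_n^2+2Q\,UV^2\,z_n\big\}}_{(\mathrm{III})}.
\end{split}
\end{equation}
By (C2),
\begin{equation}\label{eq:cesaro}
\begin{split}
 \E[(\mathrm I)]&=\gamma_0+2\sum_{s=1}^{N-1}\Big(1-\frac sN\Big)\gamma_s-2\sum_{s=h}^{n-1}\gamma_s\\
 &=\gamma_0+2\sum_{s=1}^{h-1}\gamma_s-\frac2N\sum_{s=1}^{n-1}\min(s,N)\,\gamma_s ,
\end{split}
\end{equation}
and the last term tends to zero by Ces\`aro's lemma, because $s|\gamma_s|\to0$ and $n/N\to1$. Next, $\E[(\mathrm{II})]\to0$ by Proposition~\ref{prop}. Finally, by (C5) and \eqref{eq:bounds}, each summand of $(\mathrm{III})$ is the product of a polynomial in $Q$ bounded in $L^{15}$, three factors bounded in $L^5$, and one factor bounded in $L^3$. As $\frac1{15}+\frac35+\frac13=1$, H\"older's inequality gives $\E|(\mathrm{III})|=O(1)$. Taking expectations in \eqref{eq:identity} proves \eqref{eq:goal}.
\end{proof}

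\begin{remark}
The proof uses (C1) only with exponent $5$, (C3) only with sixth moments, and (C5) only with $q=30$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:strict}}

Condition (C6) was used only in Proposition~\ref{prop}, so it is enough to prove that proposition again. Fix $j\ge1$ and now obtain $A',B'$ from $A,B$ by summing over $j+1\le t\le N+j$. Then $\norm{A-A'}_3,\norm{B-B'}_3\le2jK/\sqrt N$, so \eqref{eq:perturb} still holds. By strict stationarity,
\[
 \E[ABc_n]=\E[A'B'c_{n+j}]=\E[ABc_{n+j}]+o(1).
\]
Averaging over $j=1,\dots,k$ and applying H\"older's inequality, we get
\[
 \limsup_{n\to\infty}\big|\E[ABc_n]\big|\le K^2\sup_{n\ge1}\Big\lVert\frac1k\sum_{j=1}^k c_{n+j}\Big\rVert_3 .
\]
The right-hand side is $O(k^{-1/2})$ by (C1) or (C4), and $k$ is arbitrary. \qed

\appendix
\section{Several regressors}\label{app}

Let the regressor be a vector $\bx_t\in\mathbb R^m$, with $\bR=\E[\bx_t\bx_t^\top]$ nonsingular and $\hat\bR=N^{-1}\sum_{t=1}^N\bx_t\bx_t^\top$. Read Assumptions~\ref{ass} with $\bx_t\bx_t^\top$ in place of $x_t^2$, with $\bx_t\otimes\beps_t$ in place of $x_t\beps_t$, and with $\E\norm{\hat\bR^{-1}}^q=O(1)$ as (C5). Then Theorems~\ref{thm:main} and~\ref{thm:strict} hold with
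\[
 \bvi_h=\sum_{|s|<h}\E\big[(\bx_t^\top\bR^{-1}\bx_{t+s})\,\beps_t\beps_{t+s}^\top\big],
\]
which for $w=1$ is the trace formula of \citet{HSU2019}.

To see this, replace $\bx_t$ by $\bR^{-1/2}\bx_t$, so that $\bR=\bI$. Put $z_t=\bx_t\eps_t$, $v_t=\bx_t\bx_t^\top-\bI$ and $Q=\hat\bR^{-1}$, and define $U,V$ as before. Then $e_n=\eps_n-\bx_n^\top QU/\sqrt N$ and $Q-\bI=-QV/\sqrt N$, and \eqref{eq:identity} reads
\begin{align*}
 N(e_n^2-\eps_n^2)={}&\big\{U^\top U-2\sqrt N\,z_n^\top U\big\}+\big\{U^\top v_nU+2z_n^\top VU\big\}\\
 &-\frac1{\sqrt N}\big\{\big(\bx_n^\top(\bI+Q)U\big)\big(\bx_n^\top QVU\big)+2z_n^\top QV^2U\big\}.
\end{align*}
The first bracket has expectation \eqref{eq:cesaro} with $\gamma_s=\E[z_t^\top z_{t+s}]$. The second is a finite sum of products of two entries of $(U,V)$ and one entry of $(z_n,v_n)$, and either proof of Proposition~\ref{prop} applies to each product. The third is bounded in $L^1$ by the same H\"older inequality, applied to the norms of its factors.

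\end{document}
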